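# Saddle Points and Pareto Points at Almost Every Reference Point in Convex Multiple Objective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Charnes–Cooper scalarization of a convex multiple objective program may violate Slater's condition on an open set of reference points. We consider finitely many real-valued convex objectives on $\mathbb R^n$ and do not perturb them. At Lebesgue almost every feasible reference point, the gradients are shown to determine which objectives can be improved, and the point is a Pareto point if and only if it yields a saddle point of the ordinary Lagrangian. The result is quantitative. For Lipschitz objectives, a bounded feasible set with interior and a uniformly random reference point, an exactly feasible $\varepsilon$-optimal solution of the scalarization is found with high probability from $O(n\log(C/\varepsilon))$ exact first order evaluations. Here $C$ is polynomial in the problem parameters and in a condition number of the Jacobian at the reference point. For a prescribed reference point no deterministic first order method always succeeds in finitely many steps. Convexity cannot be weakened to quasiconvexity: we construct two continuous strictly quasiconvex objectives on the unit square whose Pareto set has area arbitrarily close to one.

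**AMS Subject Classification:** 90C29, 90C25, 90C60, 28A75

**Key words:** Constraint qualifications, Multiple objective programs, Oracle complexity, Pareto points, Saddle points

## 1. Introduction

The Pareto points of a convex multiple objective program that minimize a positively weighted sum of the objectives are the properly efficient ones (Geoffrion [10]). Arrow, Barankin and Blackwell [1] showed that such points are dense among the nondominated points of a compact convex set. Characterizations of all Pareto points require more than multipliers. Zlobec [24], van Rooyen et al. [23] and Ehrgott and Wiecek [9] restrict the Lagrangian to a set defined by the objectives that cannot be improved, and Che et al. [5] use a sequence of weighted problems. The restricted set and the sequence are in general not determined by derivatives at the point under study. Without such devices one assumes stability, as in the augmented Lagrangian characterization of [9]; see also [14].

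Another line of research proves that regularity is typical. Spingarn and Rockafellar [21], Drusvyatskiy et al. [7] and Dunagan et al. [8] do so by perturbing the data, and Klemenc and Scagliotti [15] consider almost every weight vector. This approach does not reach the scalarization used in [9], whose right-hand side is the objective vector of a feasible point. Even for a random point, this vector may lie on the boundary of the set of feasible right-hand sides with probability one. The purpose of this article is to show that a random reference point is nevertheless enough.

The closest results known to us are geometric. Gortler and Thurston [11] proved that a generic universally rigid framework has a dual certificate of maximal rank. There, too, the right-hand side comes from a generic feasible point, but the data are algebraic. Larman [16] and Caravenna and Daneri [3] proved that the relative boundaries of the faces of a single convex body or function are negligible.

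We study the program

$$\min\{\Phi^q(x),\ q\in\mathcal Q\}\quad\text{subject to } x\in F, \tag{MOP}$$

where $\mathcal Q=\{1,\dots,Q\}$ and $F\subset\mathbb R^n$ is closed and convex with nonempty interior. Unless stated otherwise, the functions $\Phi^q:\mathbb R^n\to\mathbb R$ are convex. For a *reference point* $x^*\in F$ put

$$S(x^*)=\{x\in F:\Phi^q(x)\le\Phi^q(x^*),\ q\in\mathcal Q\}.$$

Following [9], let $\mathcal Q^=(x^*)$ index the objectives that are constant on $S(x^*)$. Then $x^*$ is a Pareto point if and only if $\mathcal Q^=(x^*)=\mathcal Q$. The scalarization of Charnes and Cooper [4] is

$$\min\ \varphi(x):=\sum_{q\in\mathcal Q}\Phi^q(x)\quad\text{subject to } x\in S(x^*). \tag{CC($x^*$)}$$

Its constraints violate Slater's condition whenever $\mathcal Q^=(x^*)\neq\emptyset$. We write $|\cdot|$ for the Euclidean norm and $B(x,t)$ for a closed ball. "Almost every" refers to Lebesgue measure on the decision space.

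In Section 2 we partition $\mathcal Q$ by means of gradients. In Section 3 we prove that this partition agrees almost everywhere with that of [9], with a polynomial estimate, and derive the saddle point characterization. Section 4 applies the estimate to the solution of (CC($x^*$)). Section 5 treats quasiconvex problems, and Section 6 concludes.

## 2. Partitioning the Index Set by Gradients

Let all objectives be differentiable at $x$, which is true for almost every $x$. Define

$$\begin{aligned}
D(x)&=\{v:\nabla\Phi^q(x)\cdot v\le0\ \text{ for all } q\in\mathcal Q\},\\
I(x)&=\{q\in\mathcal Q:\nabla\Phi^q(x)\cdot v=0\ \text{ for all } v\in D(x)\},\\
W(x)&=\{v:\nabla\Phi^q(x)\cdot v=0\ \text{ for all } q\in I(x)\},
\end{aligned}$$

and let $P_x$ be the orthogonal projection onto $W(x)$. One linear program yields $I(x)$: maximize $\sum_q t_q$ subject to $\nabla\Phi^q(x)\cdot v+t_q\le0$ and $0\le t_q\le1$, and collect the indices with $t_q=0$. For $x\in F$ the gradient inequality gives

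$$S(x)\subset x+D(x)\subset x+W(x),\qquad \Phi^q\ge\Phi^q(x)\ \text{ on } x+W(x)\ \text{ for } q\in I(x). \tag{1}$$

Hence $I(x)\subset\mathcal Q^=(x)$. The reverse inclusion is the issue.

Suppose that the objectives are $L$-Lipschitz, $L>0$. Let $\sigma(x)$ be the largest $\sigma\le L$ such that

$$\exists\, v\in W(x),\ |v|\le1:\quad \nabla\Phi^q(x)\cdot v\le-\sigma\quad\text{for all } q\notin I(x), \tag{2}$$

$$\sigma|u-P_xu|\le\max_{q\in I(x)}\big(\nabla\Phi^q(x)\cdot u\big)_+\quad\text{for all } u\in\mathbb R^n. \tag{3}$$

A maximum over the empty set is zero.

This number is positive. Adding one improving direction of $D(x)$ for each $q\notin I(x)$ gives a vector $v$ as in (2). If $u\perp W(x)$ and the right side of (3) vanishes, then $u+Mv\in D(x)\subset W(x)$ for large $M$, so $u=0$. Compactness now gives (3).

We call $\kappa(x)=L/\sigma(x)\ge1$ the *condition number* at $x$. It depends only on $L$ and the Jacobian at $x$, and is of the kind used in linear programming [6].

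LEMMA 1. *Let $L=1$ and $\sigma(x),\sigma(x')\ge\gamma>0$. Put $\Delta_q=\nabla\Phi^q(x')-\nabla\Phi^q(x)$.*

1. *If $|\Delta_q|<\gamma^2/2$ for all $q$, then $I(x)=I(x')$.*
2. *If $I(x)=I(x')$, then $\|P_x-P_{x'}\|\le 2\eta/\gamma$, where $\eta=\max_{q\in I(x)}|\Delta_q|$.*
3. *For each $k\in I(x)$ there are $\lambda_q\ge0$, $q\in I(x)$, with $\sum\lambda_q=1$, $\lambda_k\ge\gamma/2$ and $\sum\lambda_q\nabla\Phi^q(x)=0$.*

*Proof.* 1. Let $\bar\eta=\max_q|\Delta_q|$, and let $v'$ satisfy (2) at $x'$. Then $\nabla\Phi^q(x)\cdot v'\le\bar\eta$ for all $q$, so $|v'-P_xv'|\le\bar\eta/\gamma$ by (3). For $q\in I(x)$ it follows that

$$\nabla\Phi^q(x')\cdot v'\ge-\bar\eta/\gamma-\bar\eta>-\gamma .$$

Thus $q\in I(x')$. The other inclusion is symmetric.

2. For a unit vector $w\in W(x')$ and $q\in I(x)$ we have $\nabla\Phi^q(x)\cdot w\le\eta$. By (3), $\|(1-P_x)P_{x'}\|\le\eta/\gamma$. By symmetry and transposition, $\|P_x(1-P_{x'})\|\le\eta/\gamma$. The difference of these two operators is $P_{x'}-P_x$.

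3. By (3) and comparison of support functions, the convex hull of the gradients indexed by $I(x)$ contains $B(0,\gamma)\cap W(x)^\perp$. So $-\gamma\nabla\Phi^k(x)$ is a convex combination of them. Move this term to the other side and divide by $1+\gamma\le2$. □

## 3. Convex Problems

For the quantitative results we need the following assumption.

ASSUMPTION 1. The objectives are convex and $L$-Lipschitz on $\mathbb R^n$. The reference point $x^*$ is uniformly distributed on a compact convex set $\Omega\subset F$ that contains a ball of radius $r>0$.

For example, $\Omega$ may be a small ball around a given interior point of $F$.

THEOREM 1. *Let Assumption 1 hold, let $0<\delta<1$, and put*

$$\rho=\frac{\delta^2r}{2000\,n^4\,Q\,\kappa(x^*)^3}. \tag{4}$$

*With probability at least $1-\delta$, we have $B(x^*,\rho)\subset\Omega$ and the following statements hold.*

1. *Every $\Phi^q$ with $q\in I(x^*)$ is constant on $B(x^*,\rho)\cap(x^*+W(x^*))$.*
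2. *The set $S(x^*)$ contains a ball of radius $\rho/(8\kappa(x^*))$ of the affine space $x^*+W(x^*)$. On this ball $\Phi^q<\Phi^q(x^*)$ for every $q\notin I(x^*)$.*

To prove the theorem we move each point $x$ at which the first statement fails along $x+W(x)$. We show that this produces many disjoint copies of the set of such points, each of nearly the same volume.

Dividing the objectives by $L$, we take $L=1$ until the end of the proof. Put $\Lambda=4nQ/(\delta r)$. Let $G$ be the set of all $x$ with $B(x,Q/\Lambda)\subset\Omega$ for which some vector $g$ satisfies

$$\varphi(z)\le\varphi(x)+g\cdot(z-x)+\tfrac\Lambda2|z-x|^2\quad\text{for all } z\in\mathbb R^n. \tag{5}$$

The next lemma combines two standard devices, sliding paraboloids (see [20]) and cocoercivity (see [2]).

LEMMA 2. *The set $G$ is compact and has probability at least $1-\delta/2$. If $f$ is $\varphi$ or one of the $\Phi^q$, then $f$ is differentiable at every point of $G$, and for $x,x'\in G$ and $z\in\mathbb R^n$,*

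$$f(z)\le f(x)+\nabla f(x)\cdot(z-x)+\tfrac\Lambda2|z-x|^2, \tag{6}$$

$$|\nabla f(x')-\nabla f(x)|^2\le\Lambda\,(\nabla f(x')-\nabla f(x))\cdot(x'-x). \tag{7}$$

*In particular, $\nabla f$ is $\Lambda$-Lipschitz on $G$.*

*Proof.* By (5), $g$ is the only subgradient of $\varphi$ at $x$. Hence $|g|\le Q$, the set $G$ is closed, and by the sum rule each $\Phi^q$ is differentiable at $x$. The first order remainders of the $\Phi^q$ are nonnegative and add up to that of $\varphi$. This gives (6).

Let $\Delta=\nabla f(x')-\nabla f(x)$. At $z=x'-\Delta/\Lambda$, bound $f(z)$ from below by the gradient inequality at $x$ and from above by (6) at $x'$. We obtain

$$f(x')-f(x)-\nabla f(x)\cdot(x'-x)\ge|\Delta|^2/(2\Lambda).$$

Adding the symmetric inequality gives (7).

Suppose that $B(p,2Q/\Lambda)\subset\Omega$. A maximizer $x$ of $\varphi(z)-\frac\Lambda2|z-p|^2$ satisfies (5) with $g=\Lambda(x-p)$. So $|x-p|\le Q/\Lambda$, $x\in G$ and $p=x-\nabla\varphi(x)/\Lambda$. By (7), the map $x\mapsto x-\nabla\varphi(x)/\Lambda$ is nonexpansive on $G$ and therefore does not increase volume. The admissible points $p$ include a homothetic copy of $\Omega$ with ratio $1-2Q/(\Lambda r)=1-\delta/(2n)$. Hence $\operatorname{vol}G\ge(1-\delta/2)\operatorname{vol}\Omega$. □

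Fix $0<\gamma\le1$ and a unit vector $e$, and define

$$H_\gamma=\{x\in G:\sigma(x)\ge\gamma\},\qquad v(x)=P_xe,\qquad T_s(x)=x+sv(x),\qquad s_0=\frac{\gamma^2}{8n\Lambda}.$$

Since $I(x)$, $P_x$ and $\sigma(x)$ are semialgebraic functions of the Jacobian, they are Borel functions on $G$. The main step is that the segments $\{T_s(x):0\le s\le s_0\}$ cannot cross.

LEMMA 3. *Let $x,x'\in H_\gamma$ and $s,s'\in[0,s_0]$. If $T_s(x)=T_{s'}(x')$, then $v(x)=v(x')$ and $\Phi^q(x)=\Phi^q(x')$ for all $q\in I(x)$.*

*Proof.* Write $v=v(x)$ and $v'=v(x')$, and use the notation of Lemma 1. Since $|x-x'|\le2s_0$, we have $|\Delta_q|\le2\Lambda s_0<\gamma^2/2$. Hence $I(x)=I(x')=:I$. If $I$ is empty, then $v=v'=e$.

Otherwise choose $k\in I$ with $|\Delta_k|=\eta$, take $\lambda$ from part 3 of Lemma 1, and put

$$d=\sum_{q\in I}\lambda_q\Delta_q=\sum_{q\in I}\lambda_q\nabla\Phi^q(x').$$

The first expression shows that $|d|\le\eta$, and the second that $d\cdot v'=0$. Using (7), the identity $x'-x=sv-s'v'$ and part 2 of Lemma 1, we get

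$$\frac\gamma2\eta^2\le\sum_{q\in I}\lambda_q|\Delta_q|^2\le\Lambda\,d\cdot(x'-x)=\Lambda s\,d\cdot(v-v')\le\frac{2\Lambda s_0}{\gamma}\eta^2\le\frac\gamma4\eta^2 .$$

Thus $\eta=0$. It follows that $v=v'$ and $x'-x=(s-s')v$. For $q\in I$, the gradients of $\Phi^q$ at both points are orthogonal to $x'-x$. The two gradient inequalities give $\Phi^q(x)=\Phi^q(x')$. □

LEMMA 4. *Let $\varrho>0$. The set of $x\in H_\gamma$ for which some $\Phi^q$, $q\in I(x)$, is not constant on $B(x,\varrho)\cap(x+W(x))$ has probability at most $22n^3\Lambda\varrho/\gamma^2$.*

*Proof.* The field $v$ is Lipschitz on $H_\gamma$ with constant $2\Lambda/\gamma^2$. For $|x-x'|<\gamma^2/(2\Lambda)$ this follows from Lemmas 1 and 2, and otherwise from $\|P_x-P_{x'}\|\le1$. Therefore, for $0\le s\le s_0$,

$$|T_s(x)-T_s(x')|\ge\Big(1-\frac1{4n}\Big)|x-x'|,\qquad x,x'\in H_\gamma .$$

So $T_s$ maps every Borel set $A\subset H_\gamma$ onto a measurable set of volume at least $\frac34\operatorname{vol}A$. The image lies in $\Omega$ because $s_0\le Q/\Lambda$.

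Let $t=\sqrt n\,\varrho$ and

$$A=\{x\in H_\gamma:\Phi^q(x+tv(x))>\Phi^q(x)\ \text{ for some } q\in I(x)\}.$$

The sets $T_{jt}(A)$, for integers $0\le j\le s_0/t$, are pairwise disjoint. Indeed, let $T_{jt}(x)=T_{j't}(x')$ with $x,x'\in A$ and $j>j'$. By Lemma 3, $x'=x+(j-j')tv(x)$ and $\Phi^q(x')=\Phi^q(x)$ for $q\in I(x)$. The point $x+tv(x)$ lies between $x$ and $x'$, so convexity contradicts $x\in A$. Consequently $A$ has probability at most $4t/(3s_0)$.

Apply this to the $2n$ signed coordinate vectors $e=\pm e_i$. The union of the resulting sets has probability at most $\frac{64}3n^{5/2}\Lambda\varrho/\gamma^2$. For $x\in H_\gamma$ outside this union and $q\in I(x)$, we have $\Phi^q\le\Phi^q(x)$ on the convex hull of the points $x\pm tP_xe_i$. This hull contains $B(x,\varrho)\cap(x+W(x))$, and (1) gives the reverse inequality. □

*Proof of Theorem 1.* Apply Lemma 4 with $\gamma_j=2^{-j}$ and $\varrho_j=\delta\gamma_j^3/(44n^3\Lambda)$, $j\ge1$. The exceptional sets have total probability at most $\delta/2$. By Lemma 2, with probability at least $1-\delta$ the point $x^*$ lies in $G$ and in none of them.

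Write $\sigma=\sigma(x^*)$ and choose $j$ with $\gamma_j<\sigma\le2\gamma_j$. Then $x^*\in H_{\gamma_j}$ and

$$\varrho_j\ge\frac{\delta^2r\sigma^3}{1408\,n^4Q}\ge\rho .$$

This proves statement 1. Also $\rho\le Q/\Lambda$, so $B(x^*,\rho)\subset\Omega$.

Take $v$ from (2), and let $u=\frac\rho2v+w$ with $w\in W(x^*)$ and $|w|\le\rho\sigma/8$. Then $|u|\le\rho$, so the objectives in $I(x^*)$ have the same values at $x^*+u$ as at $x^*$. For $q\notin I(x^*)$, inequality (6) and $\Lambda\rho\le\sigma/2$ give

$$\Phi^q(x^*+u)-\Phi^q(x^*)\le-\frac{\rho\sigma}2+\frac{\rho\sigma}8+\frac{\rho\sigma}4<0 .$$

This proves statement 2. □

Neither a Lipschitz constant nor a condition number is needed in the qualitative consequences.

THEOREM 2. *Let $\Phi^1,\dots,\Phi^Q:\mathbb R^n\to\mathbb R$ be convex. For almost every $x^*\in F$ the following statements hold.*

1. *$\mathcal Q^=(x^*)=I(x^*)$, and the affine hull of $S(x^*)$ is $x^*+W(x^*)$.*
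2. *The tangent cone of $S(x^*)$ at $x^*$ is $D(x^*)$, i.e., Abadie's constraint qualification holds at $x^*$.*
3. *There is a constant $C=C(x^*)$ such that, for all $x$ near $x^*$,*
$$\operatorname{dist}(x,S(x^*))\le C\max_q\big(\Phi^q(x)-\Phi^q(x^*)\big)_+ .$$

*Proof.* The boundary of $F$ is a null set, and its interior is a countable union of closed balls $\Omega$. For large $L$, the convex $L$-Lipschitz functions $\inf_z\{\Phi^q(z)+L|x-z|\}$ agree with $\Phi^q$ near $\Omega$. Letting $\delta\to0$ in Theorem 1, we find that its conclusions hold at almost every $x^*$ for some $\rho>0$.

At such a point consider the vectors $u\in W(x^*)$ with $\nabla\Phi^q(x^*)\cdot u<0$ for all $q\notin I(x^*)$. By (2) they form a nonempty open subset of $W(x^*)$ that is dense in $D(x^*)$. For each of them and all small $t>0$, the point $x^*+tu$ lies in $S(x^*)$ and improves every objective outside $I(x^*)$. Together with (1), this proves statements 1 and 2.

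Let $|x-x^*|\le\rho$, and let $\nu$ be the maximum in statement 3. By the gradient inequality and (3), the projection $x^1$ of $x$ onto $x^*+W(x^*)$ satisfies $|x-x^1|\le\nu/\sigma(x^*)$. The point $x^1$ lies in $F$, satisfies the constraints indexed by $I(x^*)$, and violates the others by at most $(1+\kappa(x^*))\nu$. Those others hold strictly at the center of the ball in Theorem 1. Moving $x^1$ a fraction $O(\nu)$ of the way to this center gives a point of $S(x^*)$. □

The linear Lagrangian of (CC($x^*$)) and the augmented Lagrangian of Rockafellar [19] used in [9] are

$$\mathcal L(x,y)=\varphi(x)+\sum_qy_q\big(\Phi^q(x)-\Phi^q(x^*)\big),\qquad \mathcal L_a(x,y,\mu)=\varphi(x)+\sum_q\big(y_qm_q+\mu m_q^2\big),$$

where $m_q=\max\{\Phi^q(x)-\Phi^q(x^*),-y_q/(2\mu)\}$. Both are minimized over $x\in F$. The first is maximized over $y\ge0$, the second over $y\in\mathbb R^Q$ and $\mu>0$.

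COROLLARY 1. *For convex objectives and almost every $x^*\in F$, the following are equivalent.*

1. *$x^*$ is a Pareto point.*
2. *$\sum_q\lambda_q\nabla\Phi^q(x^*)=0$ for some $\lambda$ with all components positive.*
3. *$\mathcal L$ has a saddle point $(x^*,y^*)$.*
4. *$\mathcal L_a$ has a saddle point $(x^*,y^*,\mu^*)$.*

*In particular, the Pareto points that are not properly efficient form a null set.*

*Proof.* If $x^*$ is a Pareto point, then $I(x^*)=\mathcal Q$ by Theorem 2. Adding the vectors in part 3 of Lemma 1 over all $k$ gives statement 2.

Given statement 2, scale $\lambda$ so that $y_q^*=\lambda_q-1\ge0$. Then $x^*$ minimizes $\mathcal L(\cdot,y^*)$ and $\mathcal L(x^*,\cdot)$ is constant, which is statement 3.

Next, $\mathcal L_a\ge\mathcal L$ for $y\ge0$, with equality at $x^*$. Moreover $\mathcal L_a(x,y,\mu)\le\varphi(x)$ for $x\in S(x^*)$ and all $y,\mu$. So statement 3 implies statement 4, with any $\mu^*>0$.

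Finally, statement 4 gives $\varphi(x^*)=\mathcal L_a(x^*,0,\mu^*)\le\mathcal L_a(x,y^*,\mu^*)\le\varphi(x)$ on $S(x^*)$, so $x^*$ is a Pareto point. □

Corollary 1 gives information about Pareto points when they fill a set of positive measure, as is common for $Q>n$. For few objectives Theorem 2 has a different consequence. A function is *strictly quasiconvex* if its value at an interior point of a segment is smaller than the larger of its values at the endpoints.

COROLLARY 2. *If $Q\le n$ and the convex objectives are strictly quasiconvex on $F$, then the Pareto set is a null set.*

*Proof.* At a Pareto point, strict quasiconvexity gives $S(x^*)=\{x^*\}$. On the other hand $D(x^*)\ne\{0\}$, since the Jacobian either has a nontrivial kernel or is invertible. So statement 2 of Theorem 2 holds at no Pareto point. □

The last assertion of Corollary 1 extends to other orders, including the second order cone and the cone of positive semidefinite matrices. Given a cone $K$, call $x^*\in F$ *$K$-minimal* if no $x\in F$ satisfies $\Phi(x^*)-\Phi(x)\in K\setminus\{0\}$.

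THEOREM 3. *Let $K\subset\mathbb R^Q$ be a closed, pointed, semialgebraic convex cone. Let $\Phi:\mathbb R^n\to\mathbb R^Q$ be any map such that $\lambda\cdot\Phi$ is convex for every $\lambda$ in the dual cone $K^*$. Outside a null set, every $K$-minimal point minimizes $\lambda\cdot\Phi$ for some $\lambda$ that is positive on $K\setminus\{0\}$.*

*Proof.* Choose a basis of $\mathbb R^Q$ in $K^*$. Apply Lemma 2 to the corresponding convex functions, localized as in the proof of Theorem 2. It follows that almost all of $F$ is covered by countably many compact sets on which the Jacobian $J(x)$ exists and is Lipschitz.

If the range of $J(x)$ meets $K$ only at $0$, separate it strictly from a compact base of $K$. This gives $\lambda$ positive on $K\setminus\{0\}$ with $\lambda^{T}J(x)=0$, as required.

For every other matrix $J$ choose a unit vector $v(J)$ with $Jv(J)\in K\setminus\{0\}$. The choice can be made semialgebraic. It is then $C^1$ on each of finitely many manifolds [22], and hence Lipschitz on each of countably many Borel sets.

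The $K$-minimal points form a Borel set, since the dominated points form a $\sigma$-compact set. If the theorem fails, there is therefore a compact set $E$ of $K$-minimal points, of positive volume, on which $v(J(x))$ is defined and Lipschitz. As $s\downarrow0$, the image of $E$ under $x\mapsto x+sv(J(x))$ has volume at least $(1-o(1))\operatorname{vol}E$. It lies in $E+B(0,s)$, whose volume tends to $\operatorname{vol}E$. So $x'=x+sv(J(x))\in E$ for some $x\in E$ and $s>0$. By convexity,

$$\Phi(x')-\Phi(x)\in sJ(x)v(J(x))+K\subset K\setminus\{0\}.$$

This contradicts the minimality of $x'$. □

EXAMPLE 1. Let $F=[-2,2]^2$. Let $\Phi^1$ and $\Phi^2$ be the distances to the segments $\{-1\}\times[-1,1]$ and $\{1\}\times[-1,1]$, and let $\Phi^3(x)=x_2$.

For $x^*\in(-1,1)^2$ the gradients are $e_1,-e_1,e_2$. We have $I(x^*)=\mathcal Q^=(x^*)=\{1,2\}$, and $S(x^*)$ is the segment from $x^*$ to $\hat x=(x_1^*,-1)$. Thus Slater's condition fails on an open set of reference points.

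At $\hat x$ the gradients are the same, but $S(\hat x)=\{\hat x\}$. So the exceptional set in Theorem 2 can be nonempty. It may even contain the solution of (CC($x^*$)), which in this example has no Lagrange multiplier.

## 4. Solving the Scalarization

Call $\hat x$ an *$\varepsilon$-solution* of (CC($x^*$)) if $\hat x\in S(x^*)$ and $\varphi(\hat x)\le\min_{S(x^*)}\varphi+\varepsilon$. No objective is worse at $\hat x$ than at $x^*$, and no point dominating $\hat x$ improves any objective by more than $\varepsilon$.

A *query* at $x$ returns the exact value and a subgradient of every objective. The set $F$ is known, and only queries are counted. Cutting plane methods that return exactly feasible points usually require a known affine hull and an inscribed ball, or rational polyhedral data [12, 17]. Theorem 1 supplies the affine hull and the ball.

THEOREM 4. *Let Assumption 1 hold, let $F$ have diameter at most $R$, and let $0<\varepsilon\le LR$ and $0<\delta<1$. There is a deterministic method which, given these parameters and $x^*$, makes*

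$$O\Big(n\log\Big(\frac{2nQ\,\kappa(x^*)}{\delta}\cdot\frac Rr\cdot\frac{LR}{\varepsilon}\Big)\Big)$$

*queries and returns a point of $S(x^*)$. With probability at least $1-\delta$ over $x^*$, this point is an $\varepsilon$-solution. The implied constant is absolute.*

*Proof.* Almost surely a query at $x^*$ returns the Jacobian. Compute $W=W(x^*)$, $\kappa(x^*)$ and $\rho_1=\rho/(8\kappa(x^*))$ from (4). If $W=\{0\}$, return $x^*$, which is optimal by (1).

Otherwise let $\alpha=\varepsilon/(QLR)$ and $N=\lceil3n\ln(R/(\alpha\rho_1))\rceil$. Run $N$ steps of the center of gravity method, starting from $X_0=F\cap(x^*+W)$. At step $k$, query the centroid $x^k$ of $X_k$ and choose $g$ as follows.

- If $\Phi^q(x^k)>\Phi^q(x^*)$ for some $q$, let $g$ be the subgradient of this $\Phi^q$. Then $g\cdot(x-x^k)<0$ on $S(x^*)$, so $g$ is not orthogonal to $W$.
- Otherwise record $x^k$, and let $g$ be the sum of the subgradients. If $g\perp W$, then $x^k$ is optimal and we stop.

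Set $X_{k+1}=\{x\in X_k:g\cdot(x-x^k)\le0\}$. At the end return the best of $x^*$ and the recorded points.

Suppose that the conclusions of Theorem 1 hold and that all $N$ steps are made. Measure volumes in $x^*+W$. By Grünbaum's theorem [13], a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume. Hence

$$\operatorname{vol}X_N<(\alpha\rho_1/R)^n\operatorname{vol}X_0 .$$

Let $x^\circ$ solve (CC($x^*$)). The subset $x^\circ+\alpha(S(x^*)-x^\circ)$ of $S(x^*)$ contains a ball of radius $\alpha\rho_1$, and $X_0$ lies in a ball of radius $R$. So some point $z$ of this subset is cut off. This can only happen at a recorded point $x^k$, and then

$$\varphi(x^k)<\varphi(z)\le\varphi(x^\circ)+\alpha QLR=\varphi(x^\circ)+\varepsilon .\qquad\square$$

The dependence $n\log(1/\varepsilon)$ is the classical one for minimizing a single convex function [17]. The randomness of $x^*$ is essential, even when $\kappa(x^*)=1$. The next proof uses a resisting oracle in the manner of [17].

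THEOREM 5. *Let $n=Q=2$, $F=[-1,1]^2$, $x^*=0$ and $\varepsilon<1$. For every deterministic method there are convex $1$-Lipschitz objectives, differentiable at $0$ with $\kappa(0)=1$, on which the method either does not stop or does not return an $\varepsilon$-solution.*

*Proof.* Let $\Phi^1(x)=-x_1$ and $\Phi^2=\sqrt{1+g^2}-1$, where

$$g=\sup_k c_k\operatorname{dist}(\cdot,K_k).$$

Here $c_0=1$ and $K_0=\{x:|x_2|\le x_1\}$, and the other numbers $c_k\in(0,1]$ and cones $K_k$ are chosen during the run. Let $g_k$ be the maximum of the terms with index at most $k$. Since $0\le g(x)\le|x|$, the value and the gradient of $\Phi^2$ at $0$ vanish for every choice, and $\kappa(0)=1$.

At the $k$th nonzero query $z^k$, choose a closed convex cone $K_k\subset K_{k-1}$ with nonempty interior and $z^k\notin K_k$. Choose $c_k>0$ with $c_k|z^j|\le g_j(z^j)/2$ for all $1\le j<k$. This is possible because $g_j(z^j)>0$. Answer the query according to $g_k$. The later terms do not affect $g$ near $z^k$, so all answers are correct for $g$.

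If the method stops with a nonzero output, treat the output as one more query. Then $\Phi^2$ is positive there, and the output is not in $S(0)$. If the output is $0$, its value is $0$. But $g$ vanishes on a ray of $K_0$, so the optimal value is $-1$. □

## 5. Quasiconvex Problems

The sets $S(x^*)$ and the Pareto set do not change under strictly increasing transformations of the objectives. One may therefore expect Corollary 2 to need only convex level sets. It does not hold in that generality, already for two objectives in the plane. In economic terms, the contract curve of two agents with continuous strictly convex preferences can have positive area.

THEOREM 6. *For every $\varepsilon>0$ there are two continuous strictly quasiconvex functions on $F=[0,1]^2$ whose Pareto set has area at least $1-\varepsilon$.*

The proof needs a continuously moving line that visits the points of a large set one at a time, and each of them only once. This is a variant of Nikodym's linearly accessible sets [18], and we give a direct construction.

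LEMMA 5. *Let $0<\theta<1/8$. There are a continuous function $a(t,\xi)$ on $\mathbb R^2$, affine in $\xi$ and equal to $t$ for $t\notin(0,1)$, and a compact set $E\subset[0,1]^2$ of area at least $1-8\theta$ with the following property. For each $p\in E$ the equation $a(t,p_1)=p_2$ has exactly one solution $t=\tau(p)$, and $\tau:E\to(0,1)$ is continuous and injective.*

*Proof.* Let $\ell_k=2^{-k^2}$ for $k\ge0$. A *$k$-interval* is a closed dyadic subinterval of $[0,1]$ of length $\ell_k$. Its *children* are the $(k+1)$-intervals that it contains. For $j\ge1$ let $\omega_j$ be alternately $+1$ and $-1$ on the successive $j$-intervals. These Rademacher functions are independent. Put $z_j(t)=\int_0^t\omega_j$ on $[0,1]$ and $z_j=0$ elsewhere, so that $0\le z_j\le\ell_j$.

Divide the indices $j>2$ into blocks $k<j\le k^5$, where $k=2,2^5,2^{25},\dots$. Choose $b_j\in[0,1]$ constant on each block, with every rational number of $[0,1]$ used on infinitely many blocks, and let $b_1=b_2=0$. Define

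$$a_k(t,\xi)=t+\theta\sum_{j=1}^k(\xi-b_j)z_j(t),\qquad a=\lim_{k\to\infty}a_k .$$

For $\xi\in[0,1]$ we have $|a-a_k|\le2\theta\ell_{k+1}$, and $a=a_k$ at the endpoints of $k$-intervals. On each $k$-interval, $a_k(\cdot,\xi)$ is affine with slope

$$f_k(t,\xi)=1+\theta\sum_{j=1}^k(\xi-b_j)\omega_j(t).$$

*Step 1: most heights are attained once.* Fix $\xi\in[0,1]$. By the *image* of a $k$-interval we mean its image under $a_k(\cdot,\xi)$. Call a $k$-interval *safe* if $f_j(\cdot,\xi)>\theta$ in its interior for all $j\le k$. The $0$-interval is safe.

All children of a safe interval have positive slope, so their images tile its image in increasing order. By induction, the images of the safe $k$-intervals have disjoint interiors. Their unions $Y_k$ decrease from $Y_0=[0,1]$.

The unsafe children of safe intervals, taken over all levels, have disjoint interiors and slopes in $(0,\theta]$. Their images cover $[0,1]\setminus\bigcap_kY_k$, which therefore has length at most $\theta$.

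For each $k\ge0$, delete from $\bigcap_jY_j$ all numbers within $2\theta\ell_{k+1}$ of a value $a(t,\xi)$ with $t$ an endpoint of a $k$-interval. The deleted length is at most

$$\sum_{k\ge0}(\ell_k^{-1}+1)\,4\theta\ell_{k+1}<6\theta .$$

The remaining set $Y(\xi)$ has length at least $1-7\theta$.

Let $\eta\in Y(\xi)$. For each $k$ it is interior to the image of exactly one safe $k$-interval $T_k$, and these intervals are nested. We show by induction that every solution of $a(t,\xi)=\eta$ is interior to $T_k$. This is clear for $k=0$. If $t\in T_k$ is not interior to $T_{k+1}$, then the monotonicity of $a_{k+1}(\cdot,\xi)$ on $T_k$ and the deletion give

$$|a_{k+1}(t,\xi)-\eta|>2\theta\ell_{k+2},$$

so $t$ is not a solution. A solution exists by continuity, and it is thus unique. Denote it by $\tau(\xi,\eta)$. It satisfies $f_k(\tau(\xi,\eta),\xi)>0$ for all $k$.

The set $E_0=\{(\xi,\eta):\xi\in[0,1],\ \eta\in Y(\xi)\}$ and the function $\tau$ are Borel, and $E_0$ has area at least $1-7\theta$.

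*Step 2: different points are visited at different times.* For $\zeta\ne\xi$ in $[0,1]$ put

$$N(\xi,\zeta)=\{\eta\in Y(\xi):f_j(\tau(\xi,\eta),\zeta)>0\ \text{ for all } j\}.$$

We claim that this set has length zero. Choose a rational $b$ strictly between $\xi$ and $\zeta$, and a block $k<j\le k^5$ on which $b_j=b$. With $U=\sum_{k<j\le k^5}\omega_j$ we have

$$f_{k^5}(t,\chi)=f_k(t,\chi)+\theta(\chi-b)U(t),\qquad|f_k(t,\chi)|\le2k,\qquad\chi\in\{\xi,\zeta\}.$$

The numbers $\xi-b$ and $\zeta-b$ have opposite signs. So if both slopes are positive, then $|U(t)|\le Ck$ and $f_{k^5}(t,\xi)\le Ck$, with $C$ independent of $k$.

A sum of $m$ independent signs takes any given value with probability $O(m^{-1/2})$. Hence the $k^5$-intervals on which both slopes are positive have total length $O(k^{-3/2})$. Their images have total length $O(k^{-1/2})$ and cover $N(\xi,\zeta)$. Since $k$ can be arbitrarily large, the claim follows.

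Delete from $E_0$ every $(\xi,\eta)$ with $\eta\in N(\xi,\zeta)$ for some rational $\zeta\ne\xi$. By Fubini's theorem the area is unchanged. Suppose that two distinct remaining points have the same time $\tau$. Their first coordinates differ. Every affine function $f_j(\tau,\cdot)$ is positive at both coordinates, and hence at each rational number between them. So both points were deleted, a contradiction.

Finally, let $E$ be a compact subset of the remaining set with area at least $1-8\theta$. The graph of $\tau$ over $E$ is compact, so $\tau$ is continuous. □

*Proof of Theorem 6.* Apply Lemma 5 with $8\theta\le\varepsilon$. Since $\tau$ is a homeomorphism onto its compact image, there is a continuous $h:\mathbb R\to[0,1]$ with $h(\tau(p))=p_1$ for $p\in E$. Note that $a(t,p_1)-p_2$ has the sign of $t-\tau(p)$.

For $s>0$ let $m(s)$ be the infimum of

$$\frac{|a(t,p_1)-p_2|}{1+|t-\tau(p)|}$$

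over all $p\in E$ and $t\in\mathbb R$ with $\max\{|t-\tau(p)|,|p_1-h(t)|\}\ge s$. On this closed set the quotient is continuous and positive, and it tends to $1$ uniformly as $|t|\to\infty$. Thus $0<m(s)\le1$, and $m$ is nondecreasing. The function

$$\psi(s)=\frac14\int_0^{|s|}\frac{u\,m(u)}{1+u}\,du$$

is even, strictly convex and $\frac14$-Lipschitz, and $\psi(s)\le s\,m(s)/4$ for $s>0$. The maximum above is at most $1+|t-\tau(p)|$. Therefore

$$\psi(t-\tau(p))+\psi(p_1-h(t))\le|a(t,p_1)-p_2|\qquad(p\in E,\ t\in\mathbb R). \tag{8}$$

Define

$$\begin{aligned}
c(t,\xi)&=\min_{s\ge t}\,\big[a(s,\xi)-\psi(s-t)-\psi(\xi-h(s))\big],\\
d(t,\xi)&=\max_{s\le t}\,\big[a(s,\xi)+\psi(s-t)+\psi(\xi-h(s))\big].
\end{aligned}$$

For bounded $\xi$ the extrema are attained with $|s-t|$ bounded. So $c$ and $d$ are continuous, and $c-t$ and $d-t$ are bounded for $\xi\in[0,1]$. Since the extrema are attained, $c$ is strictly concave and $d$ is strictly convex in $\xi$.

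Both functions are strictly increasing in $t$. Indeed, for $t<t'$, a minimizer $s$ for $c(t',\xi)$ is admissible for $c(t,\xi)$ and gives a strictly smaller value there. The argument for $d$ is symmetric.

Taking $s=t$ gives the first of the following relations, and together with (8) it gives the second:

$$d(t,\xi)-c(t,\xi)\ge2\psi(\xi-h(t)),\qquad c(\tau(p),p_1)=d(\tau(p),p_1)=p_2\quad(p\in E).$$

Consequently

$$\{x:d(\tau(p),x_1)\le x_2\le c(\tau(p),x_1)\}=\{p\}\qquad(p\in E). \tag{9}$$

Define continuous functions on $F$ by $c(\Phi^1(x),x_1)=x_2$ and $d(-\Phi^2(x),x_1)=x_2$. Then

$$\Phi^1(x)\le t\iff x_2\le c(t,x_1),\qquad\Phi^2(x)\le-t\iff x_2\ge d(t,x_1),$$

and the same holds with strict inequalities. The strict concavity of $c(t,\cdot)$ and the strict convexity of $d(t,\cdot)$ make both objectives strictly quasiconvex. By (9), $S(p)=\{p\}$ for every $p\in E$. So $E$ consists of Pareto points. □

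The construction also shows that the condition number cannot be removed from Theorem 1, even if one asks only for a long segment in $S(x^*)$. Recall that for $Q=n=2$ the cone $D(x^*)$ always contains a ray.

COROLLARY 3. *For every $\varepsilon>0$ there are two convex Lipschitz objectives on $\mathbb R^2$ such that, for $F=[0,1]^2$, the set $S(x^*)$ has diameter at most $\varepsilon$ for all $x^*$ in a set of area at least $1-\varepsilon$.*

*Proof.* With $c$, $d$ and $E$ as above and $\beta\ge1$, take the objectives

$$\max_{-1\le t\le2}\mathrm e^{\beta t}\big(x_2-c(t,x_1)\big)_+,\qquad\max_{-1\le t\le2}\mathrm e^{-\beta t}\big(d(t,x_1)-x_2\big)_+ .$$

They are convex and Lipschitz. At $p\in E$, the terms with $t\ge\tau(p)$ vanish in the first and those with $t\le\tau(p)$ vanish in the second. So their values are at most $C\mathrm e^{\beta\tau(p)}$ and $C\mathrm e^{-\beta\tau(p)}$, with $C$ independent of $p$ and $\beta$. Hence every $x\in S(p)$ satisfies

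$$d(\tau(p)-\beta^{-1/2},x_1)-C\mathrm e^{-\sqrt\beta}\le x_2\le c(\tau(p)+\beta^{-1/2},x_1)+C\mathrm e^{-\sqrt\beta}.$$

By (9) and the compactness of $E\times F$, the diameter of $S(p)$ tends to zero uniformly on $E$ as $\beta\to\infty$. □

## 6. Conclusion

For finitely many real-valued convex objectives, the partition of the index set introduced in [9] is determined by the Jacobian at almost every feasible point. At such a point the linear Lagrangian characterizes Pareto optimality without a restricted domain or a stability assumption. For Lipschitz objectives on a bounded feasible set, the quantitative version allows the Charnes–Cooper scalarization at a random reference point to be solved with exact feasibility, with high probability, at the usual cutting plane rate.

These results give no information about a prescribed null set of reference points, such as the boundary of $F$ or a Pareto set of measure zero. Corollary 3 shows that the radius in Theorem 1 must depend on the conditioning. Whether the number of queries in Theorem 4 must also depend on it is left open.

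## References

1. Arrow, K.J., Barankin, E.W. and Blackwell, D. (1953), Admissible points of convex sets. In: *Contributions to the Theory of Games II*, pp. 87–91. Princeton University Press, Princeton.
2. Baillon, J.-B. and Haddad, G. (1977), Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones. *Israel Journal of Mathematics* 26, 137–150.
3. Caravenna, L. and Daneri, S. (2010), The disintegration of the Lebesgue measure on the faces of a convex function. *Journal of Functional Analysis* 258, 3604–3661.
4. Charnes, A. and Cooper, W. (1961), *Management Models and Industrial Applications of Linear Programming*. Wiley, New York.
5. Che, Y.-K., Kim, J., Kojima, F. and Ryan, C.T. (2024), "Near" weighted utilitarian characterizations of Pareto optima. *Econometrica* 92, 141–165.
6. Cheung, D., Cucker, F. and Peña, J. (2003), Unifying condition numbers for linear programming. *Mathematics of Operations Research* 28, 609–624.
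7. Drusvyatskiy, D., Ioffe, A.D. and Lewis, A.S. (2016), Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization* 26, 513–534.
8. Dunagan, J., Spielman, D.A. and Teng, S.-H. (2011), Smoothed analysis of condition numbers and complexity implications for linear programming. *Mathematical Programming* 126, 315–350.
9. Ehrgott, M. and Wiecek, M.M. (2005), Saddle points and Pareto points in multiple objective programming. *Journal of Global Optimization* 32, 11–33.
10. Geoffrion, A.M. (1968), Proper efficiency and the theory of vector maximization. *Journal of Mathematical Analysis and Applications* 22, 618–630.
11. Gortler, S.J. and Thurston, D.P. (2014), Characterizing the universal rigidity of generic frameworks. *Discrete and Computational Geometry* 51, 1017–1036.
12. Grötschel, M., Lovász, L. and Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.
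13. Grünbaum, B. (1960), Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* 10, 1257–1261.
14. Huang, X.X. and Yang, X.Q. (2002), On characterizations of proper efficiency for nonconvex multiobjective optimization. *Journal of Global Optimization* 23, 213–231.
15. Klemenc, J. and Scagliotti, A. (2026), Trade-off invariance for weighted scalarizations in multi-objective optimization. arXiv:2606.24493.
16. Larman, D.G. (1971), On a conjecture of Klee and Martin for convex bodies. *Proceedings of the London Mathematical Society* (3) 23, 668–682.
17. Nemirovsky, A.S. and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.
18. Nikodym, O. (1927), Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles. *Fundamenta Mathematicae* 10, 116–168.
19. Rockafellar, R.T. (1974), Augmented Lagrange multiplier functions and duality in nonconvex programming. *SIAM Journal on Control* 12, 268–285.
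20. Savin, O. (2007), Small perturbation solutions for elliptic equations. *Communications in Partial Differential Equations* 32, 557–578.
21. Spingarn, J.E. and Rockafellar, R.T. (1979), The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research* 4, 425–430.
22. van den Dries, L. (1998), *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge.
23. van Rooyen, M., Zhou, X. and Zlobec, S. (1994), A saddle-point characterization of Pareto optima. *Mathematical Programming* 67, 77–88.
24. Zlobec, S. (1984), Two characterizations of Pareto minima in convex multicriteria optimization. *Aplikace Matematiky* 29, 342–349.
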